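# The Optimal Price of Adversarial Rewards in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In tabular and linear models, reinforcement learning (RL) with adversarial rewards has the same $\sqrt K$ regret rate as RL with a fixed reward. For general classes of environments, existing comparisons pay for the size of a model, policy or value class. We determine the price of adversarial rewards without any such term.

Suppose that every known reward on histories can be optimized to accuracy $\epsilon$ in $N$ episodes. Using such a learner as a black box, we obtain regret $K^{o(1)}(\sqrt{NK}+\epsilon K)$ over $K$ episodes against arbitrary oblivious rewards with full-information feedback, whenever the horizon and the logarithm of the number of actions are $K^{o(1)}$. We also prove that both terms are necessary for every algorithm. Consequently, for sample complexity $\epsilon^{-p}$ with $p\ge1$, the optimal adversarial regret exponent is $(p+1)/(p+2)$. In particular, some classes have $\tilde O(\sqrt K)$ regret for every fixed reward but $\Omega(K^{2/3})$ regret for adversarial rewards.

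## 1 Introduction

An agent often has to pursue changing objectives in a world whose dynamics stay the same. The usual model for this is a decision process with fixed transitions and adversarial rewards (Even-Dar et al., 2009). With unknown transitions, $\sqrt K$ regret is known for tabular MDPs (Rosenberg and Mansour, 2019), linear mixture MDPs (Cai et al., 2020) and linear MDPs (Sherman et al., 2024). In these models the adversary does not change the rate.

Whether this holds in general is less clear. Following Foster et al. (2022), Liu et al. (2025a) ask for the complexity of this hybrid setting over general classes. They show that the decision-estimation coefficient (DEC) of the stochastic problem also controls the hybrid problem, up to a term $\log|\mathcal P|$, where $\mathcal P$ is the transition class. That term can be arbitrarily large even when every fixed reward is easy to optimize. This leaves the following question.

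*If all we know about a class is how quickly a fixed reward can be optimized, what is the best regret against adversarial rewards?*

| | Rewards | Hypothesis | Size term in the regret |
|---|---|---|---|
| Foster et al. (2022) | general | DEC of the convexified class | policy class |
| Liu et al. (2025a), model-based | convex set | DEC | transition class |
| Liu et al. (2025b) | linear, known features | bilinear, or complete and coverable | policy and value classes |
| This paper | arbitrary | an $(N,\epsilon)$-learner | none |

*Table 1: General guarantees for adversarial rewards. The earlier works also treat bandit feedback, and their rates can be better than ours when their size terms are small.*

We answer the question for oblivious, full-information rewards that may depend on the history of the episode.

- **Upper bound.** Any $(N,\epsilon)$-learner for fixed rewards yields regret $K^{o(1)}(\sqrt{NK}+\epsilon K)$ (Theorem 3.1). The reduction uses only the policies that the learner returns.
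- **Lower bound.** Neither term can be improved, even by an algorithm that knows the class and has unlimited computation (Theorem 3.2).
- **The price.** With sample complexity $\epsilon^{-p}$, average regret $\epsilon$ is reached within about $\epsilon^{-(p+1)}$ episodes for a fixed reward. For adversarial rewards, the worst case is $\epsilon^{-(p+2)+o(1)}$ episodes (Corollary 3.3).

### 1.1 Challenges and New Ideas

**Challenge 1: Errors at the scale of the cumulative reward.** A natural reduction calls the learner on the perturbed cumulative reward once per batch. That reward has size $K$, so each call has absolute error $\epsilon K$. These errors add up over the batches, and the resulting regret is not linear in $\epsilon$.

**Idea 1: Compressing the past.** We replace the cumulative reward by a small surrogate. It keeps clipped advantages on histories that disagree with the estimated optimal policy at most $q$ times, and is zero elsewhere. Up to estimation error, this only raises the score of a comparator. It barely raises our potential, because a randomly perturbed reward rarely has $q+1$ near ties along a near-optimal path. Compressing at several nested time scales keeps the error of each call roughly proportional to the length of its batch.

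**Challenge 2: Stale policies.** Exponential weights with $L$ scheduled updates has regret of order $K/\sqrt L$. If an update costs $N$ episodes, this gives $N^{1/3}K^{2/3}$.

**Idea 2: One random correction per batch.** We update once at a random time in the batch and amplify the update. The result is a valid policy whose expectation matches a sequence that is updated after every episode.

**Challenge 3: Learning ahead.** For a lower bound, the sum of all the adversary's rewards must be easy to optimize. Yet the online algorithm must be unable to collect the same information in advance.

**Idea 3: Rewards as passwords.** The observations relevant to a phase look like noise until its reward is revealed. That reward discloses the secrets of all earlier phases. A fixed-reward learner therefore pays for one secret, while an online algorithm pays in every phase.

### 1.2 Related Works

**Adversarial MDPs.** Beyond the works above, recent results cover bandit feedback in tabular MDPs (Li and Tsuchiya, 2026), linear MDPs (Liu et al., 2026) and low-rank MDPs (Liu et al., 2024). Each relies on the structure of its model. The closest work to ours is Liu et al. (2025a).

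**Techniques.** Perturbing the leader goes back to Kalai and Vempala (2005), and Suggala and Netrapalli (2020) analyze it with approximate oracles. Wang and Dong (2020) and Dai et al. (2022) use independent state-action perturbations in MDPs. Zhong and Zhang (2023) update on the aggregated rewards of a batch and control the drift between consecutive softmax policies. We use both devices.

Our near-tie bound is related to the winner-gap bounds of Beier and Vöcking (2006). The compression step resembles fixed share (Herbster and Warmuth, 1998) and limited discrepancy search (Harvey and Ginsberg, 1995). Peng and Zhang (2023) use nested time scales for experts with limited memory. We also use threshold probing (Langford and Zadrozny, 2005), randomized telescoping sums (Rhee and Glynn, 2015) and the sequence form (von Stengel, 1996).

## 2 Preliminaries

**Environments.** There are finitely many observations, $A\ge2$ actions and $H\ge2$ steps. The state at step $h$ is the history $s_h=(o_1,a_1,\dots,o_h)$. An environment $P$ specifies the law of $o_1$ and the law of $o_{h+1}$ given $(s_h,a_h)$. This covers MDPs and partially observed processes. The unknown $P$ belongs to an arbitrary class $\mathcal P$.

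For a real function $u(s,a)$ and a policy $\pi$, let
$$V^\pi(u)=\mathbb E_\pi\sum_{h=1}^H u(s_h,a_h),\qquad V^*(u)=\max_\pi V^\pi(u).$$
A *reward* is such a function with values in $[0,1]$.

**Definition 2.1 (Learner).** An $(N,\epsilon)$-learner for $\mathcal P$ receives a reward $r$, interacts for at most $N$ episodes, and returns a policy $\hat\pi$ with $\mathbb E[V^*(r)-V^{\hat\pi}(r)]\le\epsilon$. This must hold for every reward $r$ and every $P\in\mathcal P$.

We take $\hat\pi$ to be deterministic. Drawing an action independently at each state achieves this without changing the expected value.

**Protocol and objective.** Rewards $r^1,\dots,r^K$ are fixed in advance and may depend on $P$. In episode $k$, the agent executes $\pi^k$ and then sees the function $r^k$. With $R_I=\sum_{k\in I}r^k$,
$$\mathrm{Regret}(K)=V^*(R_{[K]})-\mathbb E\sum_{k=1}^K V^{\pi^k}(r^k).$$

**Plans.** Let $P(s)$ be the product of the observation probabilities along $s$. The *plan* of $\pi$ is $p(s_h,a_h)=\prod_{i\le h}\pi(a_i|s_i)$. Plans are exactly the nonnegative solutions of
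$$\sum_a p(s_1,a)=1,\qquad \sum_a p(s_{h+1},a)=p(s_h,a_h).$$
The value $V^\pi(u)=\sum_{s,a}P(s)p(s,a)u(s,a)$ is linear in the plan. For a set $\mathcal T$ of states, write $\|f\|_{\mathcal T}=\sum_{s\in\mathcal T}P(s)|f(s)|$. No policy visits $s$ with probability above $P(s)$.

**Gaps.** The remaining notation is for actions $\{0,1\}$. Let $Q_u$ be the optimal action-value function of $u$, and set
$$G_u(s)=Q_u(s,1)-Q_u(s,0),\qquad \Delta_u(s,a)=(2a-1)G_u(s),\qquad \mathrm{Adv}_u=\min\{\Delta_u,0\}.$$
Telescoping the Bellman equation gives
$$V^\pi(u)=V^*(u)+V^\pi(\mathrm{Adv}_u).\tag{1}$$

**Soft values.** For a temperature $\sigma>0$, define
$$\Psi(u)=\max_\pi\Big\{V^\pi(u)-\sigma\,\mathbb E_\pi\sum_h\ln\pi(a_h|s_h)\Big\}.$$
By backward induction, $\Psi(u)=\mathbb E\,U_u(s_1)$, where $U_u=0$ after step $H$ and
$$S_u(s,a)=u(s,a)+\mathbb E[U_u(s')\mid s,a],\qquad U_u(s)=\sigma\ln\sum_a e^{S_u(s,a)/\sigma}.$$
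The *soft gap* is $F_u=S_u(\cdot,1)-S_u(\cdot,0)$. The maximizing policy is $\pi_{F_u}$, where $\pi_F(1|s)=1/(1+e^{-F(s)/\sigma})$.

## 3 Algorithm

We describe the algorithm for $A=2$, $1\le N\le K$ and $1/K\le\epsilon\le1$. Section 4 removes these restrictions. Fix an integer $D\ge2$, let $n$ be the least power of two that is at least $\sqrt{NK}$, and set
$$b=\lceil (K/n)^{1/D}\rceil,\quad n_\ell=nb^\ell,\quad q=D^2-1,\quad \kappa=\lceil 3H+\log_2(2K)\rceil,\quad \sigma=2H^2\kappa n,$$
$$W=32H\kappa K^{1/D^2},\quad y_\ell=\sigma(2\kappa W)^\ell,\quad c=y_{D+1},\quad M_\ell=2c+bn_\ell.$$
Then $K\le n_D\le2^DK$. We set $r^k=0$ for $k>K$.

A *level-$\ell$ perturbation* $Z_\ell$ has independent entries $Z_\ell(s,a)$. Each is Laplace with scale $Wy_\ell$, clipped to $[-\kappa Wy_\ell,\kappa Wy_\ell]$. Hence
$$\|Z_0+\dots+Z_{\ell-1}\|_\infty\le y_\ell.\tag{2}$$

> **Algorithm 1.** Execute $\mathrm{Run}(D,0,[n_D])$.
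>
> $\mathrm{Run}(\ell,v,I)$, for a batch $I$ of $n_\ell$ consecutive episodes:
> 1. Draw a fresh $Z_\ell$ and let $(\mathcal T,u)=\mathrm{Compress}(v+Z_\ell)$, using the bound $M_\ell$.
> 2. If $\ell=0$, execute $\mathrm{Play}(\mathcal T,u,I)$.
> 3. Otherwise, split $I$ into consecutive batches $I_1,\dots,I_b$ of equal length. For $j=1,\dots,b$, execute $\mathrm{Run}(\ell-1,\,u+R_{I_1}+\dots+R_{I_{j-1}},\,I_j)$.

For now, calls to the learner take no time. We charge for them below.

**Estimating gaps.** Given $u$ with $\|u\|_\infty\le M$, a step $h$ and a deterministic policy $\rho$, we estimate $G_u$ at step $h$ by bisection. Every state starts with the interval $[-2HM,2HM]$. In each of $\kappa$ rounds, let $\theta(s)$ be the midpoint, and define
$$u'(s,a)=\begin{cases}-10HM\,\mathbf 1\{a\ne\rho(s)\}&\text{before step }h,\\ u(s,a)-a\theta(s)&\text{at step }h,\\ u(s,a)&\text{after step }h.\end{cases}$$
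Call the learner on $1/2+u'/(20HM)$. At each step-$h$ state, keep the upper half of the interval if the returned policy plays $1$, and the lower half otherwise. Output the final midpoints.

**Sketches.** The *sketch* of a deterministic policy $\hat a$ is the set $\mathcal T$ of states whose history disagrees with $\hat a$ at most $q$ times. Partition its step-$h$ part $\mathcal T_h$ by the set $J$ of disagreement steps. There are at most $H^q$ cells. Each consists of the states consistent with the policy $\rho_J$ that flips $\hat a$ exactly at the steps in $J$. To *estimate a gap on $\mathcal T_h$*, we run the bisection for each $\rho_J$ and use its output on the corresponding cell.

**Compression.** For $h=1,\dots,H$, $\mathrm{Compress}(w)$ computes an estimate $\hat G$ of $G_w$ on $\mathcal T_h$ and sets $\hat a(s)=\mathbf 1\{\hat G(s)>0\}$ there. This determines $\mathcal T_{h+1}$. Outside the sketch, $\hat a=0$. The output is $\mathcal T$ and
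$$u(s,a)=-\min\{c,|\hat G(s)|\}\,\mathbf 1\{s\in\mathcal T,\ a\ne\hat a(s)\}.$$
Since $\|u\|_\infty\le c$, the input to every level-$\ell$ compression is bounded by $M_\ell$.

**Estimating soft gaps.** Number the episodes of a level-0 batch $1,\dots,n$, and let
$$u_t=u+(r^1+\dots+r^t)\mathbf 1_{\mathcal T},\qquad \psi(x)=\sigma\ln(1+e^{-|x|/\sigma}).$$
We construct an estimate $\hat F_t$ of $F_{u_t}$, equal to zero outside $\mathcal T$. For $h=H,\dots,1$, add the state bonus $\psi(\hat F_t(s))$ to $u_t$ at all steps after $h$. Estimate the gap of the resulting function on $\mathcal T_h$, with $M=2c$, and let $\hat F_t$ be this estimate.

**Playing a batch.** For $1\le t<n$, let $\mathrm{low}(t)$ be the largest power of two dividing $t$, and let $t^-=t-\mathrm{low}(t)$. Put $\bar F_0=\hat F_0$. Let $\bar F_t(s)$ be the point closest to $\hat F_t(s)$ within distance $H\,\mathrm{low}(t)$ of $\bar F_{t^-}(s)$. Let $p_t$ be the plan of $\pi_{\bar F_t}$.

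$\mathrm{Play}$ draws one index $t$ with probability $\lambda_t=2\,\mathrm{low}(t)/(n\log_2n)$. In episode $k$, it uses the plan
$$p_0+\mathbf 1\{t<k\le t+\mathrm{low}(t)\}\,\frac{p_t-p_{t^-}}{\lambda_t}.\tag{3}$$
Only the estimates along the chain $t,t^-,\dots,0$ are computed. We compute $\hat F_0$ at the start of the batch and the others after episode $t$.

**Paying for the calls.** In real episode $k$, we advance the procedure above until it either outputs its $k$-th policy or needs an episode for a learner call. In the first case we execute that policy. In the second we give the episode to the learner.

**Theorem 3.1 (Upper bound).** Suppose that $\mathcal P$ has an $(N,\epsilon)$-learner with $N\ge1$. For all integers $K,D\ge2$, Algorithm 1 satisfies
$$\mathrm{Regret}(K)\le\big(H\log_2A\cdot\log_2(2K)\big)^{CD^2}\,K^{2/D}\,\big(\sqrt{NK}+\epsilon K\big),$$
where $C$ is an absolute constant.

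The proof is in Section 4. For fixed $D$, the first factor is polynomial in $H$, $\log A$ and $\log K$. If $H\log A=K^{o(1)}$, letting $D$ grow slowly makes the entire prefactor $K^{o(1)}$.

**Theorem 3.2 (Lower bound).** For all integers $K\ge L\ge1$ and $m\ge1$, and every $\delta\in(0,1)$, there is a finite class with $H=3$ and $A=2L+1$ such that:

1. For every integer $j\ge0$, it has a learner that uses $2\lceil\log_2(L+1)\rceil+j$ episodes and has accuracy
$$\delta+\frac{2(1-1/m)^j}{\min\{L,m\}}.$$
2. Every online algorithm has $\mathrm{Regret}(K)\ge\frac1{32}\min\{Lm,K/L\}$ on some environment and reward sequence.

**Corollary 3.3 (Optimal rates).** Consider classes with $H\log A=K^{o(1)}$.

1. For $C\log K\le N\le K$ and $4/K\le\epsilon\le1$, the largest minimax regret among classes with an $(N,\epsilon)$-learner is $K^{\pm o(1)}(\sqrt{NK}+\epsilon K)$.
2. Fix $p\ge1$. Among classes with an $(O(\epsilon^{-p}\log K),\epsilon)$-learner for every $\epsilon\in[1/K,1]$, the largest minimax regret is $K^{(p+1)/(p+2)+o(1)}$.

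Both results are proved in Appendix B.

**Remark 3.4 (Adversarial rewards are strictly harder).** For the classes in part 2, learning and then committing gives regret $\tilde O(T^{p/(p+1)})$ for every known fixed reward and every horizon $T\le K$. For $p=1$, the exponent thus rises from $1/2$ to $2/3$. For the usual sample complexity $\epsilon^{-2}$, the optimal adversarial exponent is $3/4$.

**Remark 3.5 (Scope).** The reduction calls the learner on history-dependent rewards, even if the adversary's rewards are Markov. We do not claim the bound for learners that accept only Markov rewards. We also do not claim optimal dependence on $H$.

## 4 Proof of Theorem 3.1

We first treat the parameter range of Section 3. Put $\Gamma=22\kappa H^{q+2}$. The four lemmas below are proved in Appendix A. The first turns returned policies into numerical estimates.

**Lemma 4.1 (Gap estimation).** If $\|u\|_\infty\le M$, estimating $G_u$ on $\mathcal T_h$ takes at most $\Gamma/H$ calls. Conditionally on the past,
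$$\mathbb E\|\hat G-G_u\|_{\mathcal T_h}\le\Gamma M\epsilon/H.$$

To measure paths with many near ties, define
$$\mathrm{Tie}_x(w)=\sum_J\sum_{(s_h,a_h)}P(s_h)\,\mathbf 1\big\{\Delta_w(s_i,a_i)\ge-x\ \ \forall i\le h,\quad \Delta_w(s_i,a_i)\le x\ \ \forall i\in J\big\}.$$
Here $J$ ranges over subsets of $[H]$ of size $q+1$, we write $h=\max J$, and $(s_i,a_i)$ are the prefixes of $(s_h,a_h)$.

**Lemma 4.2 (Few near ties).** For every fixed $v$, we have $\mathbb E\,\mathrm{Tie}_{8\kappa y_\ell}(v+Z_\ell)\le5/K$.

This lets us compare a function with its compression. It is important that part (a) below places no bound on $f$.

**Lemma 4.3 (Compression).** Fix $v$ with $\|v\|_\infty\le M_\ell-c$. Let $w=v+Z_\ell$ and $(\mathcal T,u)=\mathrm{Compress}(w)$. There is a random $\xi\ge0$ with $\mathbb E\xi\le3\Gamma M_\ell\epsilon$ such that:

- (a) $\Psi(u+f)\ge\Psi(w+f)-V^*(w)-\xi$ for all $f$;
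- (b) $\Psi(u+f)\le\Psi(w+f)-V^*(w)+\xi$ whenever $\|f\|_\infty\le y_\ell$;
- (c) $\Psi(u+f)\le\Psi(u+f\mathbf 1_{\mathcal T})+\xi$ whenever $\|f\|_\infty\le y_\ell$.

The *gain* on a batch $I$ is $\sum_{k\in I}V^{\pi^k}(r^k)$, computed as if calls took no time.

**Lemma 4.4 (One batch).** Formula (3) defines a valid plan, and $\mathrm{Play}$ makes at most $\kappa\Gamma$ calls. Given the outcome of the compression, its expected gain is at least
$$\Psi(u+R_I\mathbf 1_{\mathcal T})-\Psi(u)-1-\Gamma c\epsilon.$$

**Combining the levels.** Let $\Phi_\ell(v)=\mathbb E\,\Psi(v+Z_\ell+\dots+Z_0)$, with independent perturbations. We claim that the expected gain of $\mathrm{Run}(\ell,v,I)$ is at least
$$\Phi_\ell(v+R_I)-\Phi_\ell(v)-\mathcal E_\ell,\tag{4}$$
where $\mathcal E_0=1+10\Gamma M_0\epsilon$ and $\mathcal E_\ell=b\mathcal E_{\ell-1}+6\Gamma M_\ell\epsilon$.

For $\ell=0$, we have $\|R_I\|_\infty\le n\le y_0$. Lemma 4.3(c), (a) and (b) give
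$$\Psi(u+R_I\mathbf 1_{\mathcal T})-\Psi(u)\ge\Psi(w+R_I)-\Psi(w)-3\xi.$$
Taking expectations and applying Lemma 4.4 proves (4).

For $\ell\ge1$, condition on the compression. The rewards are oblivious, so the induction hypothesis applies to each sub-batch. The resulting bounds telescope to
$$\Phi_{\ell-1}(u+R_I)-\Phi_{\ell-1}(u)-b\mathcal E_{\ell-1}.$$
Let $Y=Z_0+\dots+Z_{\ell-1}$ be independent of the compression. Apply part (a) with $f=R_I+Y$ and part (b) with $f=Y$, as (2) permits. Averaging over $Y$ gives
$$\Phi_{\ell-1}(u+R_I)-\Phi_{\ell-1}(u)\ge\Phi_{\ell-1}(w+R_I)-\Phi_{\ell-1}(w)-2\xi.$$
Taking expectations proves (4).

**Summing the costs.** By (2) and $\sigma\le c$, we have $\Phi_D(R_{[K]})\ge V^*(R_{[K]})-Hc$ and $\Phi_D(0)\le2Hc$. Unrolling the recursion gives
$$\mathcal E_D\le n_D/n+10\Gamma(D+1)(2c/n+b)\,\epsilon n_D.$$

The total number of calls is at most $(D+1+\kappa)\Gamma n_D/n$. The procedure uses only the revealed rewards and the episodes of its calls, so spending real episodes on calls does not change its law. Each such episode loses at most $H$. Therefore
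$$\mathrm{Regret}(K)\le3Hc+\mathcal E_D+HN(D+1+\kappa)\Gamma\,n_D/n.$$
The stated bound follows from $\sqrt{NK}\le n\le2\sqrt{NK}$, $n_D\le2^DK$, $b\le2K^{1/D}$ and
$$c/n\le2H^2\kappa(64H\kappa^2)^{D+1}K^{2/D}.$$

**Removing the restrictions.** If $N>K$ or $\epsilon>1$, the bound exceeds $HK$. If $\epsilon<1/K$, replace it by $1/K$.

For general $A$, identify actions with the leaves of a full binary tree of depth at most $\lceil\log_2A\rceil$. Choose each action bit by bit and place its reward on the last bit. Pad the end of the episode with dummy bits to length $H'=H\lceil\log_2A\rceil$.

A reward in this binary process defines a terminal reward in the original process: sum along the trajectory, maximize over the padding, and divide by $H'$. Calling the original learner and appending the best padding gives an $(N,H'\epsilon)$-learner for the binary process. Applying the binary result completes the proof. ∎

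## 5 Conclusion

Up to subpolynomial factors, an $(N,\epsilon)$-learner for fixed rewards guarantees adversarial regret $\sqrt{NK}+\epsilon K$, and no better in general. Two questions remain. The first is whether this bound holds when the learner accepts only Markov rewards. The second concerns classes for which we are given $\sqrt T$ fixed-reward regret at all horizons, rather than a sample complexity. Our results place their worst adversarial exponent between $2/3$ and $3/4$.

## References

- Beier and Vöcking (2006). Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*
- Cai, Yang, Jin and Wang (2020). Provably efficient exploration in policy optimization. *ICML*.
- Dai, Luo and Chen (2022). Follow-the-perturbed-leader for adversarial Markov decision processes with bandit feedback. arXiv:2205.13451.
- Even-Dar, Kakade and Mansour (2009). Online Markov decision processes. *Math. Oper. Res.*
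- Foster, Rakhlin, Sekhari and Sridharan (2022). On the complexity of adversarial decision making. arXiv:2206.13063.
- Harvey and Ginsberg (1995). Limited discrepancy search. *IJCAI*.
- Herbster and Warmuth (1998). Tracking the best expert. *Machine Learning*.
- Impagliazzo, Levin and Luby (1989). Pseudo-random generation from one-way functions. *STOC*.
- Kalai and Vempala (2005). Efficient algorithms for online decision problems. *JCSS*.
- Langford and Zadrozny (2005). Estimating class membership probabilities using classifier learners. *AISTATS*.
- Li and Tsuchiya (2026). Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511.
- Liu, Mhammedi, Wei and Zimmert (2024). Beating adversarial low-rank MDPs with unknown transition and bandit feedback. arXiv:2411.06739.
- Liu, Wei and Zimmert (2025a). Decision making in hybrid environments: A model aggregation approach. arXiv:2502.05974.
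- Liu, Wei and Zimmert (2025b). An improved model-free decision-estimation coefficient with applications in adversarial MDPs. arXiv:2510.08882.
- Liu, Wei and Zhou (2026). A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with (aggregate) bandit feedback. arXiv:2610.30801.
- Peng and Zhang (2023). Online prediction in sub-linear space. *SODA*.
- Rhee and Glynn (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.*
- Rosenberg and Mansour (2019). Online convex optimization in adversarial Markov decision processes. arXiv:1905.07773.
- Sherman, Cohen, Koren and Mansour (2024). Rate-optimal policy optimization for linear Markov decision processes. *ICML*.
- Suggala and Netrapalli (2020). Online non-convex learning: Following the perturbed leader is optimal. arXiv:1903.08110.
- von Stengel (1996). Efficient computation of behavior strategies. *Games Econ. Behav.*
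- Wang and Dong (2020). Refined analysis of FPL for adversarial Markov decision processes. arXiv:2008.09251.
- Zhong and Zhang (2023). A theoretical analysis of optimistic proximal policy optimization in linear Markov decision processes. arXiv:2305.08841.

## Appendix A Deferred Proofs for the Upper Bound

### A.1 Proof of Lemma 4.1

Fix $\rho$ and one round of bisection. At every state up to step $h$, the optimal value of $u'$ lies in $[-3HM,3HM]$. Deviating from $\rho$ before step $h$ therefore has advantage at most $-4HM$. At step $h$, the gap of $u'$ is $G_u-\theta$, which is at most $4HM$ in absolute value.

Let $\hat\pi$ be the returned policy, and define its error at a step-$h$ state by
$$\mathrm{err}(s)=|G_u(s)-\theta(s)|\cdot\mathbf 1\big\{\hat\pi(s)\ne\mathbf 1\{G_u(s)>\theta(s)\}\big\}.$$
Couple $\hat\pi$ and $\rho$ until they first disagree. A disagreement before step $h$ costs at least $4HM\ge\max_s\mathrm{err}(s)$. By (1),
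$$\mathbb E_\rho\,\mathrm{err}(s_h)\le V^*(u')-V^{\hat\pi}(u'),$$
and the right side has expectation at most $20HM\epsilon$.

If $G_u(s)$ lies outside the final interval, the nearer endpoint is a threshold that was answered incorrectly. Thus $|\hat G(s)-G_u(s)|$ is at most $2HM2^{-\kappa}$ plus the sum of the $\kappa$ errors at $s$. Since $2^{-\kappa}\le\epsilon$, the expected error under $\rho$ is at most $22H\kappa M\epsilon$.

Finally, $\rho_J$ visits each state $s$ of its cell with probability exactly $P(s)$. Summing over at most $H^q$ cells proves the lemma. ∎

### A.2 Proof of Lemma 4.2

Write $w=v+Z_\ell$, $\tau=Wy_\ell$ and $x=8\kappa y_\ell$. Fix $J$ and a path $(s_h,a_h)$. Condition on all perturbation entries except $X_i=Z_\ell(s_i,a_i)$, $i\le h$. Temporarily remove the clipping from these entries. This changes any probability by at most $He^{-\kappa}$.

Put $\Delta_i=\Delta_w(s_i,a_i)$. Since states are histories, $Q_w(s_i,1-a_i)$ does not depend on $X$. Neither do the optimal values of the children of $(s_i,a_i)$ that lie off the path. The optimal value at $s_{i+1}$ is $Q_w(s_{i+1},1-a_{i+1})+\max\{\Delta_{i+1},0\}$. Hence
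$$X_i=\Delta_i-\beta_i\max\{\Delta_{i+1},0\}+\alpha_i$$
for constants $\alpha_i$ and $\beta_i\in[0,1]$, with $\beta_h=0$.

This triangular bijection preserves Lebesgue measure. The log-density of $(\Delta_1,\dots,\Delta_h)$ is therefore $(2/\tau)$-Lipschitz in each coordinate. Applying Lemma C.2 one coordinate at a time bounds the probability of the event in $\mathrm{Tie}_x$ by
$$\vartheta\cdot\Pr(\Delta_i>0\ \ \forall i\le h),\qquad \vartheta=e^{2Hx/\tau}(4x/\tau)^{q+1}\le\frac{2}{H^{q+1}K}.$$
The last inequality uses $4x/\tau=K^{-1/D^2}/H$ and $q+1=D^2$.

Restore the clipping on both sides, remove the conditioning, and sum over paths with weights $P(s_h)$. The weights total $2^h$. For any realization of $w$, the paths with all margins positive are followed by an optimal policy, so their weights total at most $1$. Each $J$ thus contributes at most $\vartheta(1+\zeta)+\zeta$, where $\zeta=H2^He^{-\kappa}\le2^{-H}/K$. There are at most $\min\{H^{q+1},2^H\}$ choices of $J$, which gives $5/K$. ∎

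### A.3 Proof of Lemma 4.3

Write $y=y_\ell$, $M=M_\ell$, $z=4\kappa y$ and $\eta=\|\hat G-G_w\|_{\mathcal T}$. Note that $z\le c$. By (1),
$$\Psi(\mathrm{Adv}_w+f)=\Psi(w+f)-V^*(w).$$
We have $u\ge\mathrm{Adv}_w-|\hat G-G_w|$ on $\mathcal T$, and $u=0\ge\mathrm{Adv}_w$ elsewhere. So (a) holds for any $\xi\ge\eta$.

**The probability of leaving the sketch.** Suppose $\|f\|_\infty\le y$, and let $\pi$ be soft-optimal for $u+f$. Both $u$ and $\mathrm{Adv}_w$ are nonpositive and vanish at some action in every state. Since $\sigma\le y$, the soft values of $u+f$ and $\mathrm{Adv}_w+f$ with $j$ steps remaining lie in $[-jy,2jy]$. Comparing an action $a$ with $\hat a(s)$ gives
$$u(s,a)\le-z\quad\Longrightarrow\quad\pi(a|s)\le e^{(3Hy-z)/\sigma}\le e^{-\kappa}.\tag{5}$$

Consider a trajectory that leaves $\mathcal T$, up to and including its $(q+1)$-th disagreement with $\hat a$. At least one of the following occurs:

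- it takes an action with $u\le-z$;
- it visits a state of $\mathcal T$ with $|\hat G-G_w|>z$;
- all its margins $\Delta_w$ are at least $-2z$, and those at the $q+1$ disagreements are at most $2z$.

By (5) and Markov's inequality, the probability that $\pi$ leaves $\mathcal T$ is at most
$$\chi=He^{-\kappa}+\eta/z+\mathrm{Tie}_{2z}(w).$$
This bound does not depend on $f$.

**Parts (b) and (c).** Let $d=U_{u+f}-U_{\mathrm{Adv}_w+f}$, so $d\le3Hy$ everywhere. Convexity of log-sum-exp gives
$$d(s)\le\sum_a\pi(a|s)\big(u(s,a)-\mathrm{Adv}_w(s,a)+\mathbb E[d(s')\mid s,a]\big).$$
On $\mathcal T$, we also have $u-\mathrm{Adv}_w\le|\hat G-G_w|+2HM\,\mathbf 1\{u=-c\}$. Unroll the recursion until the trajectory leaves $\mathcal T$, and use (5). This yields
$$\Psi(u+f)-\Psi(\mathrm{Adv}_w+f)\le\eta+2H^2Me^{-\kappa}+3Hy\chi=:\xi,$$
which is (b). Lemma C.1(i) bounds $\Psi(u+f)-\Psi(u+f\mathbf 1_{\mathcal T})$ by $Hy\chi\le\xi$, which is (c).

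Finally, $3Hy\le z$, $y\le M$ and $H^2e^{-\kappa}\le1/K\le\epsilon$. Lemmas 4.1 and 4.2 give $\mathbb E\xi\le2\Gamma M\epsilon+20HM\epsilon\le3\Gamma M\epsilon$. ∎

### A.4 Proof of Lemma 4.4

For the analysis, generate all the estimates $\hat F_t$ independently of the sampled index. Write $F_t=F_{u_t}$. Each of $F_t$, $\hat F_t$ and $\bar F_t$ vanishes outside $\mathcal T$. A chain $t,t^-,\dots,0$ has at most $\kappa$ members, so Lemma 4.1 bounds the number of calls by $\kappa\Gamma$.

**Validity.** Lemma C.1(iii) and the definition of $\bar F_t$ give
$$|\ln(p_t/p_{t^-})|\le H^2\,\mathrm{low}(t)/\sigma=\mathrm{low}(t)/(2\kappa n).$$
Summing along the chain shows that $p_t,p_{t^-}\le2p_0$. Hence
$$|p_t-p_{t^-}|/\lambda_t\le p_0\log_2n/(2\kappa)\le p_0.$$
So (3) is nonnegative. It is also an affine combination of plans, and is therefore a plan.

**Unbiasedness.** There are $n/2^{j+1}$ indices with $\mathrm{low}(t)=2^j$, so the $\lambda_t$ sum to one. The indices satisfying $t<k\le t+\mathrm{low}(t)$ are exactly the nonzero members of the chain of $k-1$. The mean of (3) over the sampled index thus telescopes to $p_{k-1}$.

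**Accuracy.** Fix $t$. Let $V^+$ and $G^+$ be the optimal state value and the gap of $u_t+\psi(\hat F_t)$. A state bonus does not affect the gap at its own step, so $G^+$ is the gap that was estimated at each step. With $\eta=|\hat F_t-G^+|$, Lemma 4.1 gives $\mathbb E\|\eta\|_{\mathcal T}\le2\Gamma c\epsilon$.

Let $d=|V^+-U_{u_t}|$, which vanishes outside $\mathcal T$. The function $\psi$ is $\frac12$-Lipschitz, and
$$\sigma\ln(e^{x_0/\sigma}+e^{x_1/\sigma})=\max\{x_0,x_1\}+\psi(x_1-x_0).$$
It follows that
$$d(s)\le\tfrac12\eta(s)+\sum_a\mathbb E[d(s')\mid s,a],\qquad |G^+(s)-F_t(s)|\le\sum_a\mathbb E[d(s')\mid s,a].$$
Multiply by $P(s)$ and sum over $\mathcal T_h$. Each state has a unique parent, so the sum over actions contributes $\|d\|_{\mathcal T_{h+1}}$. Backward induction gives $\|d\|_{\mathcal T_h}\le\frac12\|\eta\|_{\mathcal T}$, and then $\|\hat F_t-F_t\|_{\mathcal T}\le H\|\eta\|_{\mathcal T}$.

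By Lemma C.1(ii), $|F_t-F_{t^-}|\le H\,\mathrm{low}(t)$. Projection onto an interval is 1-Lipschitz, so
$$|\bar F_t-F_t|\le|\hat F_t-F_t|+|\bar F_{t^-}-F_{t^-}|.$$
Summing along the chain yields $\mathbb E\|\bar F_t-F_t\|_{\mathcal T}\le2\kappa H\Gamma c\epsilon$.

**Gain.** By Lemma C.1 and $r^k\ge0$,
$$\Psi(u_k)-\Psi(u_{k-1})\le V^{\pi_{F_k}}(r^k)\le V^{\pi_{\bar F_{k-1}}}(r^k)+\frac{H^3}{\sigma}+\frac H\sigma\|\bar F_{k-1}-F_{k-1}\|_{\mathcal T}.$$
Sum over $k\le n$, take expectations and use unbiasedness. Since $\sigma=2H^2\kappa n$, the two error terms total at most $1$ and $\Gamma c\epsilon$. ∎

## Appendix B Proofs for the Lower Bound

### B.1 Proof of Theorem 3.2

**The class.** We will choose $Y\ge2K$ large, set $B=4^Y$, and then choose $\Lambda$ large. An environment is indexed by passwords $z_g\in\{0,1\}^\Lambda$ and labels $\theta_g\in\{0,1\}^Y$, for $g\in[L]$. Define the concatenation
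$$\omega_g=z_1\theta_1\cdots z_{g-1}\theta_{g-1}z_g.$$

A *key* is a binary string of length at most $L(\Lambda+Y)$. For a key $x$, let $\nu_x$ be the law of $(\phi,\phi(x))$, where $\phi$ is a uniformly random function from keys to $[B]$. Let $\nu_*$ be the law of $(\phi,\beta)$ with $\beta$ uniform and independent of $\phi$.

The first observation is fixed. The first action leads to a step-2 state as follows.

| Action | Step-2 state | Its key, not displayed |
|---|---|---|
| play | a uniform context $(g,y)\in[L]\times[Y]$ | $\omega_g\theta_g(y)$ |
| check $g$ | a fixed state | $\omega_g$ |
| ask $g$ | success, with probability $1/m$ | $\omega_g\theta_g$ |
| ask $g$ | failure, otherwise | the empty string |

We say that the states in the first three rows belong to group $g$. Whatever the second action, the third observation is drawn from $\nu_x$, where $x$ is the key of the step-2 state.

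**Part 1.** Fix a reward and let $\gamma=\delta/4$. For a step-2 state $s$ and an action $a$, let $f_{s,a}(o)\in[0,1]$ be the largest step-3 reward after observing $o$. There are at most $F=AL(Y+3)$ such functions.

Under $\nu_*$, the functions $B\,\mathbf 1\{\beta=\phi(x)\}-1$ are orthogonal for distinct $x$ and have squared norm $B-1$. Bessel's inequality gives
$$\sum_x(\mathbb E_{\nu_x}f_{s,a}-\mathbb E_{\nu_*}f_{s,a})^2\le B.$$
Let $\mathcal C$ be the set of keys for which one of these differences exceeds $\gamma$ in absolute value. The learner can compute $\mathcal C$ from the reward, and $|\mathcal C|\le FB/\gamma^2$.

Let $\mathcal C_g$ be the set of length-$|\omega_g|$ prefixes of members of $\mathcal C$. Because the strings $\omega_g$ are nested, there is a $g^*\in\{0,\dots,L\}$ such that $\omega_g\in\mathcal C_g$ exactly when $g\le g^*$.

To test an index $g$, use "check $g$" twice and retain the members of $\mathcal C_g$ consistent with both observations. The true key survives if it is present. The probability that any false key survives is at most $|\mathcal C|/B^2$. Binary search with $\lceil\log_2(L+1)\rceil$ tests finds $g^*$ and, if $g^*\ge1$, also $\omega_{g^*}$. This reveals every key in the groups below $g^*$.

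If $g^*\ge1$, use "ask $g^*$" $j$ times. One success identifies $\theta_{g^*}$ among its $2^Y$ possible values, except with probability $2^Y/B$. Choose $Y$ so large that the total probability of any false survivor is at most $\delta/6$.

Now plan using $\nu_x$ for each known key and $\nu_*$ for the rest. Keys in groups above $g^*$ are not in $\mathcal C$, so their means are correct within $\gamma$. If no ask succeeded, some keys in group $g^*$ remain unknown, but any policy reaches them with probability at most $1/\min\{L,m\}$. The suboptimality is at most twice the largest value error. Its expectation is therefore at most
$$2\gamma+\frac{2(1-1/m)^j}{\min\{L,m\}}+3\cdot\frac\delta6,$$
which proves part 1.

**Part 2.** Draw all passwords and labels independently and uniformly. Use $L$ phases of $\lfloor K/L\rfloor$ episodes, followed by zero rewards. Label two of the step-2 actions $0$ and $1$. In phase $g$, the only nonzero rewards are:

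- reward $1$ at step 1 for "play";
- reward $1$ at step 3 if the step-2 state is a context of group $g$, the second action $a$ is in $\{0,1\}$, and the observation satisfies $\beta=\phi(\omega_ga)$.

The policy that plays and answers $\theta_g(y)$ at each context $(g,y)$ earns $1+1/L$ per episode in every phase. Relative to it, not playing loses at least $1$. A wrong answer at a context of the current group loses at least $1/2$ in expectation.

Let $T_g$ count the uses of "ask $g$" up to the end of phase $g$. Let $E_g$ count the episodes of phase $g$ in which the algorithm either does not play or answers wrongly at a context of group $g$. A non-play episode is counted at most twice, so the regret averaged over the secrets is at least
$$\frac12\sum_{g=1}^L\mathbb E[T_g+E_g].\tag{6}$$

Fix $g$, and consider a modified process in which all step-3 observations in groups above $g$ come from $\nu_*$. For $g=L$ nothing changes. For $g<L$, draw in advance $K$ observations for each state in these groups, and condition on all secrets except $z_{g+1}$.

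Each of the relevant keys contains $z_{g+1}$, so the vector of hash values is a pairwise independent function of $z_{g+1}$. Its range has size at most $B^{KL(Y+2)}$. Nothing else up to the end of phase $g$ depends on $z_{g+1}$. By Lemma C.3, the two joint laws of the labels and the history up to that time have total variation distance at most
$$\tfrac12\sqrt{B^{KL(Y+2)}/2^\Lambda}.\tag{7}$$

In the modified process, let $\rho$ be the probability that "ask $g$" succeeds by the end of phase $g$. Then $\mathbb ET_g\ge m\rho$. Until a success occurs, the label $\theta_g(y)$ of an unseen context is uniform given the history. This is because the rewards so far involve only $\omega_g$, which does not contain $\theta_g$.

At least half of the contexts of group $g$ are unseen. So, given no earlier success, an episode of phase $g$ contributes to $E_g$ with probability at least $1/(4L)$. Hence, in the modified process,
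$$\mathbb E[T_g+E_g]\ge m\rho+\frac{\lfloor K/L\rfloor}{4L}(1-\rho)\ge\frac18\min\{m,K/L^2\}.$$

Since $T_g+E_g\le2K$, (7) lets us choose $\Lambda$ so that half of this bound holds in the true process. Substituting in (6) gives $\frac1{32}\min\{Lm,K/L\}$. Some fixed choice of the secrets attains at least this average. ∎

### B.2 Proof of Corollary 3.3

The upper bounds follow from Theorem 3.1, with $\epsilon=K^{-1/(p+2)}$ in part 2. For the lower bounds, apply Theorem 3.2 with $\delta=1/(2K)$. Note that $j=\lceil m\ln(4K)\rceil$ gives accuracy $1/K$.

**Part 1.** Take $m=\Theta(N/\log K)$, small enough that this learner uses at most $N$ episodes, and $L=\lceil\sqrt{K/m}\rceil$. The regret is $\Omega(\sqrt{NK/\log K})$.

Alternatively, take $L=\lceil4/\epsilon\rceil$, $m=K$ and $j=0$. The accuracy is at most $\epsilon$, and the regret is $\Omega(\epsilon K)$. Use whichever class gives the larger bound.

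**Part 2.** Take $L=\lceil K^{1/(p+2)}\rceil$ and $m=\lceil L^p\rceil$. For $\epsilon\ge4/L$, the learner with $j=0$ suffices. For $1/K\le\epsilon<4/L$, take $j=\lceil m\ln(4K)\rceil=O(\epsilon^{-p}\log K)$. The regret is $\Omega(K^{(p+1)/(p+2)})$. ∎

## Appendix C Auxiliary Lemmas

**Lemma C.1.** The following statements hold.

- (i) $\Psi(u')-\Psi(u)\le V^{\pi_{F_{u'}}}(u'-u)$.
- (ii) If $0\le u'-u\le t$, then $|F_{u'}-F_u|\le Ht$.
- (iii) We have $|\ln\pi_F(a|s)-\ln\pi_{F'}(a|s)|\le|F(s)-F'(s)|/\sigma$. For every reward $r$,
$$|V^{\pi_F}(r)-V^{\pi_{F'}}(r)|\le\frac H\sigma\,\mathbb E_{\pi_F}\sum_h|F(s_h)-F'(s_h)|.$$

*Proof.* For (i), use the maximizer for $u'$ as a candidate for $u$. For (ii), backward induction gives $0\le S_{u'}-S_u\le Ht$. For (iii), the logistic function and its logarithm are 1-Lipschitz. The value bound follows by coupling the two policies until their first disagreement. ∎

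**Lemma C.2.** If $g>0$ and $\ln g$ is $\lambda$-Lipschitz on $\mathbb R$, then for $x\ge0$,
$$\int_{-x}^\infty g\le e^{\lambda x}\int_0^\infty g,\qquad\int_{-x}^xg\le2\lambda x\,e^{\lambda x}\int_0^\infty g.$$

*Proof.* The first bound follows by translation. For the second, $g\le e^{\lambda x}g(0)$ on $[-x,x]$, and $\int_0^\infty g\ge g(0)/\lambda$. ∎

**Lemma C.3 (Leftover hash lemma; Impagliazzo et al., 1989).** Let $f:\mathcal X\to\mathcal Y$ be a random function between finite sets such that $\Pr(f(x)=f(x'))\le1/|\mathcal Y|$ for all $x\ne x'$. Let $X$ and $U$ be uniform on $\mathcal X$ and $\mathcal Y$, with $f,X,U$ independent. Then the total variation distance between $(f,f(X))$ and $(f,U)$ is at most $\frac12\sqrt{|\mathcal Y|/|\mathcal X|}$.
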